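# Step Sizes Beyond 1/(3L) for the Inertial Shadow Douglas-Rachford Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inertial shadow Douglas-Rachford algorithm is studied for solvable inclusions $0\in(A+B)(x)$ in Hilbert spaces, where $A$ is maximally monotone and $B$ is monotone and $L$-Lipschitz. For constant inertia $\alpha\in[-1/6,1/3)$, it converges weakly on all such problems if and only if the step size satisfies $\lambda<\sqrt{1-3\alpha}/(3L)$. Negative inertia thus raises the step-size bound from $1/(3L)$ to $1/(\sqrt6L)$. Convergence persists if $\alpha$ is perturbed by a null sequence of bounded variation plus a square-summable sequence, and neither summability exponent can be increased in general. The counterexamples also show that a convergence theorem of Fan, Qin and Tan requires correction.

**KEYWORDS** Monotone inclusion; Negative inertia; Shadow Douglas-Rachford splitting algorithm; Sharp step size

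## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An operator $A:H\rightrightarrows H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is maximally monotone if, in addition, it has no proper monotone extension. In that case the resolvent $J=J_{\lambda A}=(Id+\lambda A)^{-1}$, $\lambda>0$, is defined everywhere and is firmly nonexpansive, that is, $\langle Jx-Jy,x-y\rangle\ge\|Jx-Jy\|^2$.

We are concerned with the problem
$$\text{find } x\in H \text{ such that } 0\in(A+B)(x),\tag{1.1}$$
where $A$ is maximally monotone, $B:H\to H$ is monotone and $L$-Lipschitz, and $(A+B)^{-1}(0)\neq\emptyset$. This format covers composite convex minimization, saddle point problems and variational inequalities.

The Douglas-Rachford method [1] solves (1.1) with the resolvents of both operators. From its continuous-time model, Csetnek, Malitsky and Tam [2] derived the scheme
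$$\text{(SDR)}\qquad x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}),$$
which needs no resolvent of $B$. They proved weak convergence for $\lambda<1/(3L)$ and conjectured it for $\lambda<1/(2L)$. The latter is the range of the related forward-reflected-backward method [3], for which Shehu [4] recently proved sharpness by means of planar rotations. Extensions of SDR to three operators appear in [5–7]. To our knowledge, no earlier result for SDR, with or without inertia, admits $\lambda\ge1/(3L)$ on the whole class (1.1).

Fan, Qin and Tan [8] added an inertial term of the type used in [9] and obtained
$$\text{(ISDR)}\qquad\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}(w_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}),\end{cases}\tag{1.2}$$
for $n\ge0$, with $x_{-1},x_0\in H$. Their Theorem 2.1 asserts weak convergence when $(\alpha_n)$ is nondecreasing, $\alpha_1=0$, $0\le\alpha_n\le\alpha<1$, and
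$$0<\lambda<\frac1{3(1+\alpha)L}.\tag{1.3}$$

In this paper we allow inertial parameters of either sign, of the form
$$\alpha_n=\alpha+\beta_n+\sigma_n,\qquad \beta_n\to0,\qquad\sum_n|\beta_{n+1}-\beta_n|<\infty,\qquad\sum_n\sigma_n^2<\infty.\tag{1.4}$$
Every bounded monotone sequence has this form. We prove the following.

* If $-1/6\le\alpha<1/3$ and $9\lambda^2L^2+3\alpha<1$, then ISDR converges weakly (Theorem 2.1). For $\alpha=-1/6$ every step $\lambda<1/(\sqrt6L)\approx0.408/L$ is admissible.
* For these $\alpha$ the step-size bound is exact (Theorem 3.1). The range (1.3) exceeds the exact one for every $\alpha\in(0,1)$, so the theorem of [8] does not hold as stated.
* Neither summability exponent in (1.4) can be increased, already for $\alpha=0$ and any $\lambda<1/(3L)$ (Theorem 3.2).

We do not determine the exact bound for $-1<\alpha<-1/6$. Remarks 2.1 and 3.1 give lower and upper estimates there.

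Negative momentum was advocated for games in [10]. It is also allowed in the forward-reflected-backward analysis of [11], but there it reduces the guaranteed step. Our proof uses the multiplier and homotopy ideas of absolute stability theory [12, 13], which were applied to first-order methods in [14–16]. The main new ingredient is an explicit multiplier that attains the exact bound for negative inertia. It combines the monotonicity of $A$ at consecutive points with that of $B$ at iterates many steps apart.

Section 2 proves the convergence theorem, and Section 3 contains the counterexamples.

## 2. Two-operator splitting

Put $s=\lambda L$. Two known results will be used.

**Lemma 2.1.** ([2, Lemma 1]) *Let $A,B$ be maximally monotone and $\lambda>0$. The graph of the operator $(x,y)\mapsto(\lambda Ax+y)\times((\lambda B)^{-1}y-x)$ on $H\times H$ is sequentially closed in the weak-strong topology.*

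**Lemma 2.2.** (Matrix Fejér-Riesz theorem [17]) *If the square matrix function $\Pi(\zeta)=\sum_{|k|\le\ell}\Pi_k\zeta^k$ is Hermitian positive semidefinite on $|\zeta|=1$, then $\Pi(\zeta)=\Theta(\zeta)^*\Theta(\zeta)$ there, for some $\Theta(\zeta)=\sum_{j=0}^{\ell}\Theta_j\zeta^{-j}$.*

Given $\alpha\in\mathbb R$ and two sequences $(x_n)$, $(y_n)$ in $H$, write
$$d_n=x_n-x_{n-1},\quad g_n=y_n-y_{n-1},\quad p_n=x_{n+1}+g_n,\quad a_n=x_n+\alpha d_n-y_n-p_n.$$
With $y_n=\lambda Bx_n$, the iteration (1.2) is equivalent to
$$a_n+(\alpha_n-\alpha)d_n\in\lambda Ap_n.\tag{2.1}$$
Also set $E_n=\|x_n+y_{n-1}\|^2-\alpha\|x_{n-1}\|^2$ and
$$Q_n=\|d_{n+1}\|^2-\alpha\|d_n\|^2-2\alpha\langle d_n,d_{n+1}\rangle+4\langle g_n,d_{n+1}\rangle-2\alpha\langle g_n,d_n\rangle+3\|g_n\|^2.$$
For $\alpha=0$, the next identity is the computation behind [2, Lemma 3].

**Lemma 2.3.** *For arbitrary sequences $(x_n)$ and $(y_n)$,*
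$$-2\langle a_n,p_n\rangle=E_{n+1}-E_n+2\langle y_n,x_n\rangle+Q_n.\tag{2.2}$$

*Proof.* Let $r_n=d_{n+1}+g_n=(x_{n+1}+y_n)-(x_n+y_{n-1})$. Then $p_n=x_n+r_n$ and $-a_n=y_n+r_n-\alpha d_n$. Expanding gives
$$2\langle y_n+r_n,p_n\rangle=2\langle y_n,x_n\rangle+\|x_{n+1}+y_n\|^2-\|x_n+y_{n-1}\|^2+\|r_n\|^2+2\langle r_n,g_n\rangle$$
and
$$2\langle d_n,p_n\rangle=\|x_n\|^2-\|x_{n-1}\|^2+\|d_n\|^2+2\langle d_n,r_n\rangle.\tag{2.3}$$
Subtract $\alpha$ times (2.3) from the first identity. □

We next choose the weights with which the monotonicity and Lipschitz inequalities will be added. For $|\zeta|=1$ and $c=\operatorname{Re}\zeta$, let $F_k(c)=|1+\zeta+\dots+\zeta^{k-1}|^2$. Thus $F_1=1$, $F_2=2(1+c)$ and $0\le F_k\le k^2$. Given $\rho,\nu>0$ and $\kappa,\mu_1,\mu_2,\ldots\ge0$, define on $[-1,1]$
$$W=\rho+2\kappa(1-c),\qquad N=\sum_{k\ge1}\mu_kF_k,\qquad U=\alpha W-\kappa+N,\qquad V=3W+\nu,$$
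$$P_s=V\big[W(1-\alpha-2\alpha c)-\nu s^2\big]-4W^2+4cWU-U^2.$$

**Lemma 2.4.** *Let $-1/6\le\alpha<1/3$ and $0<s<s_*:=\frac13\sqrt{1-3\alpha}$. There are weights as above, with only finitely many nonzero $\mu_k$, such that $P_s>0$ on $[-1,1]$.*

*Proof.* We have $P_s=P_{s_*}+\nu V(s_*^2-s^2)$. It therefore suffices to find weights with $\sum k^2\mu_k<\infty$ and $P_{s_*}\ge0$, and then to truncate the uniformly convergent series $N$. Put
$$\gamma=\frac{-3\alpha}{2-3\alpha},\qquad K=6(1-\gamma),\qquad t=c+\gamma.$$
Then $\alpha K=-4\gamma$, $s_*^2K^2=4(1-\gamma^2)$ and $(1-\alpha+3s_*^2)K=8$. Since $\nu=V-3W$,
$$P_{s_*}=VW(8/K-2\alpha c)-s_*^2V^2-4W^2+4cWU-U^2.$$
If $U=-2\gamma W+tu$ and $V=KW+tv$ for some functions $u,v$, substitution gives
$$P_{s_*}=t^2\big[W(4u-2\alpha v)-u^2-s_*^2v^2\big].\tag{2.4}$$

*Case $\alpha\ge0$.* Here $K\ge6$. Take $\rho=1$, $\kappa=0$, $\nu=K-3$, $\mu_1=\alpha(K/2-1)$, and $\mu_k=0$ for $k\ge2$. Then (2.4) applies with $u=v=0$, so $P_{s_*}=0$.

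*Case $\alpha<0$.* Here $0<\gamma\le1/5$. Set
$$e=1-2\gamma\in[\tfrac35,1),\qquad\delta=\frac\gamma{1-\gamma}=-\frac{3\alpha}2\in(0,\tfrac14],\qquad h=1+\frac{3e}5,$$
and choose $\rho=h-1$, $\kappa=1/2$, $\nu=3e(h+\gamma)$. Then $W=h-c$ and $V=KW+3et$, so $v=3e$. The ratio $X=e/W$ lies in $[1/4,5/3]$. We prescribe
$$u=e\Big(\frac7{16}X-\frac{21}{20}\delta\Big).$$
The bracket in (2.4) then equals $e^2f(X,\delta)$, where
$$f(X,\delta)=\frac34-2\delta-\frac\delta{5X}-\Big(\frac7{16}X-\frac{21}{20}\delta\Big)^2.$$
On $[1/4,5/3]\times[0,1/4]$, the function $f$ is concave in $X$. It is decreasing in $\delta$, since $\partial_\delta f\le-2+\frac{21}{10}\cdot\frac{35}{48}<0$. Moreover,
$$f(\tfrac14,\tfrac14)=\frac1{20}-\Big(\frac{49}{320}\Big)^2>0,\qquad f(\tfrac53,\tfrac14)=\frac1{450}>0.$$
Hence $P_{s_*}\ge0$.

It remains to show that this $u$ comes from nonnegative $\mu_k$. The required function $N$ is
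$$N=\tfrac12-\eta W+tu,\qquad\eta=2\gamma+\alpha=\delta(e+\tfrac13).$$
Using $t=h+\gamma-W$, we find, for some constant $N_0$,
$$N=N_0+\frac\delta2\Big(\frac13-\frac e{20}\Big)F_2+\frac\Gamma{h-c},\qquad\Gamma=\frac7{16}e^2(h+\gamma).$$
Let $q=h-\sqrt{h^2-1}$. Since $h\ge34/25>3/\sqrt5$, we have $q^2<1/5$. Summing geometric series with $F_k(\cos\theta)=(1-\cos k\theta)/(1-\cos\theta)$ gives
$$\frac1{h-c}=\frac{1-q^2}{h+1}\sum_{k\ge1}q^{k-1}F_k(c).$$
Thus $N=\sum\mu_kF_k$, where the $\mu_k$ with $k\ge2$ are positive and decay geometrically, and
$$\mu_1=N_0+\frac{\Gamma(1-q^2)}{h+1}=N(-1)-\frac{\Gamma q^2}{h+1}.$$
Inserting $q^2<1/5$, we obtain
$$\mu_1\ge\frac12-\frac{2\gamma}{15}\Big(26-25\gamma-\frac{7\gamma^2}{1-\gamma}\Big)+\frac{21}{20}\gamma(1-2\gamma)-\frac7{80}(1-2\gamma)^2\,\frac{33-26\gamma}{13-6\gamma}.$$
Now $1/(1-\gamma)\ge1+\gamma$. Also $\frac{33-26\gamma}{13-6\gamma}\le\frac{64}{25}-\gamma$, because $150\gamma^2-59\gamma+7>0$. Consequently
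$$\mu_1\ge\frac{69}{250}-\frac{8599}{6000}\gamma-\frac{19}{1500}\gamma^2+\frac{77}{60}\gamma^3+\frac{14}{15}\gamma^4.$$
This polynomial decreases on $[0,1/5]$ and equals $31/50000$ at $\gamma=1/5$. Hence $\mu_1>0$. □

For the next two lemmas, fix $\alpha$, $s$ and weights as in Lemma 2.4. Choose $\ell\ge2$ with $\mu_k=0$ for $k>\ell$, and put $D_n=\sum_{i=0}^{\ell-1}\|d_{n-i}\|^2$. The letters $m$ and $M$ denote positive constants that may change from line to line.

**Lemma 2.5.** *There are $\varepsilon>0$ and a quadratic form $T_n$ in $d_{n-i},g_{n-i}$ $(0\le i<\ell)$, with scalar coefficients depending only on $\alpha$ and $s$, such that the following holds. Let $B$ be monotone and $L$-Lipschitz with $B0=0$, let $(x_n)_{n\ge-1}$ be any sequence, and let $y_n=\lambda Bx_n$. Then $\Phi_n:=\rho E_n+T_n$ satisfies, for $n\ge\ell-1$,*
$$\Phi_{n+1}-\Phi_n+\varepsilon\big(D_n+\|d_{n+1}\|^2\big)\le-2\rho\langle a_n,p_n\rangle-2\kappa\langle a_n-a_{n-1},p_n-p_{n-1}\rangle.\tag{2.5}$$

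*Proof.* Let $E_n'$ and $Q_n'$ be the quantities $E_n$ and $Q_n$ formed from the sequences $(d_n),(g_n)$ in place of $(x_n),(y_n)$. Lemma 2.3 gives
$$-2\langle a_n-a_{n-1},p_n-p_{n-1}\rangle=E'_{n+1}-E'_n+2\langle g_n,d_n\rangle+Q_n'.$$
By this identity, (2.2) and the assumptions on $B$, the right side of (2.5) is at least
$$\rho(E_{n+1}-E_n)+\kappa(E'_{n+1}-E'_n)+S_n,$$
where
$$S_n=\rho Q_n+\kappa Q_n'+2\kappa\langle g_n,d_n\rangle-2\sum_{k=1}^\ell\mu_k\langle y_n-y_{n-k},x_n-x_{n-k}\rangle-\nu\big(s^2\|d_n\|^2-\|g_n\|^2\big).$$

With $z_n=(d_n,g_n)$, we can write $S_n=\sum_{i,j=0}^\ell\langle z_{n+1-i},S_{ij}z_{n+1-j}\rangle$ for real $2\times2$ matrices $S_{ij}=S_{ji}^T$. Call $\sum S_{ij}\zeta^{i-j}$ the *symbol* of such a form. It is found by evaluating the form on the complex sequence $z_n=\zeta^n(\xi,\omega)$, $|\zeta|=1$. For $S_n$ the result is
$$\big[W(1-\alpha-2\alpha c)-\nu s^2\big]|\xi|^2+2\operatorname{Re}\big[(2W\bar\zeta-U)\,\omega\bar\xi\,\big]+V|\omega|^2.$$
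This Hermitian form has $V>0$ and determinant $P_s>0$. By compactness, for small $\varepsilon>0$ the symbol $\Pi$ of $S_n-\varepsilon(D_n+\|d_{n+1}\|^2)$ is positive semidefinite on the unit circle.

Take $\Theta$ from Lemma 2.2. The coefficients of $\Pi$ are real, so the nonnegative form
$$Z_n=\Big\|\sum_j(\operatorname{Re}\Theta_j)z_{n+1-j}\Big\|^2+\Big\|\sum_j(\operatorname{Im}\Theta_j)z_{n+1-j}\Big\|^2$$
also has symbol $\Pi$.

Two forms with the same symbol differ by $R_{n+1}-R_n$, where $R_n$ is a quadratic form in $z_n,\dots,z_{n-\ell+1}$. Indeed, modulo such differences every inner product can be shifted until its later index is $n+1$, and the coefficients that result are determined by the symbol. Therefore
$$S_n=\varepsilon(D_n+\|d_{n+1}\|^2)+Z_n+R_{n+1}-R_n,$$
and (2.5) holds with $T_n=\kappa E_n'+R_n$. □

The form $T_n$ need not be nonnegative. We bound $\Phi_n$ from below by a homotopy, in the spirit of [13].

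**Lemma 2.6.** *Suppose that $0\in A0$, $B0=0$ and $\alpha_n\to\alpha$. Then there is $m>0$ such that the iterates of (1.2) satisfy*
$$\Phi_n\ge m(\|x_n\|^2+D_n)\quad\text{for all large }n.\tag{2.6}$$

*Proof.* For $\tau\in[0,1]$, consider the autonomous recurrence
$$y_n=\tau\lambda Bx_n,\qquad x_{n+1}=\tau J_{\lambda A}(x_n+\alpha d_n-y_n)-g_n.$$
Here $p_n=\tau J_{\lambda A}(p_n+a_n)$. Firm nonexpansiveness, $J_{\lambda A}0=0$ and $\tau(2-\tau)\le1$ imply
$$\langle a_n,p_n\rangle\ge(1-\tau)\|p_n\|^2,\qquad\langle a_n-a_{n-1},p_n-p_{n-1}\rangle\ge0.$$
Lemma 2.5, applied to $\tau B$, yields
$$\Phi_n\ge\Phi_{n+1}+\varepsilon(D_n+\|d_{n+1}\|^2)+2\rho(1-\tau)\|p_n\|^2\qquad(n\ge\ell-1).\tag{2.7}$$

For $\mathbf x=(x_{-1},x_0)$, let $\Psi_\tau(\mathbf x)$ be the value of $\Phi_{\ell-1}$ along this recurrence. Then $\Phi_n=\Psi_\tau(x_{n-\ell},x_{n-\ell+1})$. The maps $J_{\lambda A}$ and $B$ are Lipschitz and vanish at $0$. So for $k\le\ell-1$, the vectors $x_k,y_k$ are bounded by $M\|\mathbf x\|$ and are $M\|\mathbf x\|$-Lipschitz in $\tau$. Hence
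$$|\Psi_\tau(\mathbf x)-\Psi_{\tau'}(\mathbf x)|\le M|\tau-\tau'|\,\|\mathbf x\|^2.\tag{2.8}$$

When $\tau=0$, we have $x_n=0$ for $n\ge1$. Then $\Phi_n$ is eventually zero, and (2.7) gives $\Psi_0\ge0$.

Suppose that $\Psi_\tau\ge0$ on $H^2$ for some $\tau$, and use (2.7) with $n=\ell-1$. Both $x_{-1}$ and $x_0$ lie within $M(D_n+\|d_{n+1}\|^2)^{1/2}$ of $p_n$. Therefore
$$\Psi_\tau(\mathbf x)\ge m(1-\tau)\|\mathbf x\|^2,$$
with $m$ independent of $\tau$. By (2.8), $\Psi_{\tau'}\ge0$ for $\tau'=\tau+m'(1-\tau)$, where $m'=\min\{1/2,m/M\}$. Iterating from $\tau=0$ and passing to the limit, we obtain $\Psi_1\ge0$.

For $\tau=1$, (2.7) now gives $\Phi_n\ge\varepsilon D_n$. Monotonicity of $B$ gives $\|x_{n-1}+y_{n-1}\|\ge\|x_{n-1}\|$. Since $\alpha<1/3$, it follows that $E_n\ge\frac16\|x_{n-1}\|^2-\|d_n\|^2$, and so
$$\Phi_n\ge\tfrac\rho6\|x_{n-1}\|^2-MD_n.$$
A convex combination of these two lower bounds proves (2.6) for constant inertia, for all $n\ge\ell-1$, with $m$ independent of the initial points.

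Finally, let $\alpha_n\to\alpha$. Compare $x_{n-\ell},\dots,x_n$ with the constant-inertia orbit that starts from $x_{n-\ell},x_{n-\ell+1}$. By Lipschitz continuity, corresponding points differ by $o(1)D_n^{1/2}$. So both sides of (2.6) change by $o(1)(\|x_n\|^2+D_n)$, and (2.6) holds for large $n$ with $m/2$ in place of $m$. □

We can now state the main result.

**Theorem 2.1.** *Let $A:H\rightrightarrows H$ be maximally monotone, let $B:H\to H$ be monotone and $L$-Lipschitz, and let $(A+B)^{-1}(0)\ne\emptyset$. Suppose that $(\alpha_n)$ satisfies (1.4) and that*
$$-\frac16\le\alpha<\frac13,\qquad0<\lambda<\frac{\sqrt{1-3\alpha}}{3L}.$$
*Then, for all $x_{-1},x_0\in H$, the sequence generated by (1.2) converges weakly to some $\bar x\in(A+B)^{-1}(0)$. Moreover, $Bx_n\rightharpoonup B\bar x$ and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* Fix a solution $x^*$. Replace $x_n$, $A$ and $B$ by $x_n-x^*$, $A(\cdot+x^*)+Bx^*$ and $B(\cdot+x^*)-Bx^*$. This preserves (1.2), so we may first assume that $x^*=0$, $0\in A0$ and $B0=0$.

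Put $\theta_n=\alpha_n-\alpha\to0$. By (2.1) and the monotonicity of $A$, the right side of (2.5) is at most
$$2\rho\theta_n\langle d_n,p_n\rangle+2\kappa\langle\theta_nd_n-\theta_{n-1}d_{n-1},\,d_{n+1}+g_n-g_{n-1}\rangle.$$
By (2.3), this equals $\rho\theta_n(\|x_n\|^2-\|x_{n-1}\|^2)+o(1)(D_n+\|d_{n+1}\|^2)$. Thus, for large $n$,
$$\Phi_{n+1}-\Phi_n+\tfrac\varepsilon2D_n\le\rho(\beta_n+\sigma_n)(\|x_n\|^2-\|x_{n-1}\|^2).$$
The two terms on the right satisfy
$$\beta_n(\|x_n\|^2-\|x_{n-1}\|^2)=\beta_{n+1}\|x_n\|^2-\beta_n\|x_{n-1}\|^2+(\beta_n-\beta_{n+1})\|x_n\|^2$$
and, by Young's inequality,
$$\rho\sigma_n(\|x_n\|^2-\|x_{n-1}\|^2)\le\tfrac\varepsilon4D_n+M\sigma_n^2(\|x_n\|^2+D_n).$$

Let $\tilde\Phi_n=\Phi_n-\rho\beta_n\|x_{n-1}\|^2$. By Lemma 2.6 and $\beta_n\to0$, we have $\tilde\Phi_n\ge m(\|x_n\|^2+D_n)$ for large $n$. Hence, for large $n$,
$$\tilde\Phi_{n+1}+\tfrac\varepsilon4D_n\le\big(1+M|\beta_{n+1}-\beta_n|+M\sigma_n^2\big)\tilde\Phi_n.$$
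By (1.4), $(\tilde\Phi_n)$ converges, $(x_n)$ is bounded, and $\sum D_n<\infty$. In particular $d_n$, $g_n$ and $T_n$ tend to zero, and $(E_n)$ converges.

Return to the original coordinates, and put $\varphi(x,y)=\|x+y\|^2-\alpha\|x\|^2$. We have shown that
$$\lim_n\varphi(x_n-x^*,\,y_n-\lambda Bx^*)\quad\text{exists for every solution }x^*.\tag{2.9}$$
By (2.1), the operator of Lemma 2.1 has at $(p_n,y_n)$ the value
$$(a_n+\theta_nd_n+y_n,\ x_n-p_n)=(\alpha_nd_n-d_{n+1}-g_n,\ -d_{n+1}-g_n),$$
which tends to zero strongly. So every weak sequential cluster point of $(x_n,y_n)$ has the form $(\bar x,\lambda B\bar x)$ with $\bar x$ a solution.

We finish with Opial's argument. Let $z'=(x',\lambda Bx')$ and $z''=(x'',\lambda Bx'')$ be two such cluster points. The function $z\mapsto\varphi(z-z')-\varphi(z-z'')$ is continuous and affine, and by (2.9) it converges along $(x_n,y_n)$. It therefore takes the same value at $z'$ and $z''$, which means $\varphi(z'-z'')=0$. Monotonicity of $B$ gives $\varphi(z'-z'')\ge(1-\alpha)\|x'-x''\|^2$, so $x'=x''$. The bounded sequence $(x_n,y_n)$ thus has a unique weak cluster point. □

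Together with Theorem 3.1 below, this gives the following characterization.

**Corollary 2.1.** *Let $\lambda,L>0$. In each of the following settings, ISDR converges weakly for every problem (1.1), every indicated sequence $(\alpha_n)$ and all initial points if and only if $9\lambda^2L^2+3\alpha<1$:*

*a. $\alpha\ge-1/6$ and $\alpha_n\equiv\alpha$;*

*b. $\alpha\in[0,1)$, and $(\alpha_n)$ is nondecreasing with $\alpha_1=0$ and $0\le\alpha_n\le\alpha$, as in [8].*

*Proof.* Sufficiency is Theorem 2.1, applied in (b) with $\lim\alpha_n\le\alpha$ in place of $\alpha$. For necessity, apply Theorem 3.1(a) or (b) to a sequence that is eventually equal to $\alpha$. □

**Remark 2.1.** The bound $\alpha\ge-1/6$ was used only to construct the weights. For $-1<\alpha<0$, take $\rho=1$, $\kappa=0$, all $\mu_k=0$ and $\nu=(2+\alpha)/s-3$. If $\nu>0$, then $P_s$ is increasing in $c$, and
$$P_s(-1)=V\big(1+\alpha-2(2+\alpha)s+3s^2\big).$$
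So the conclusions of Theorem 2.1 also hold for $-1<\alpha<-1/6$ whenever $\lambda L<\frac13\big(2+\alpha-\sqrt{1+\alpha+\alpha^2}\big)$. We do not claim that this bound is sharp.

## 3. Counterexamples

We regard complex spaces as real Hilbert spaces under the real part of the inner product. All operators in this section are bounded, linear and monotone. They are therefore maximally monotone, and $0$ solves (1.1). As before, $s=\lambda L>0$.

### 3.1. Planar problems

**Example 3.1.** Let $H=\mathbb C$, $A=0$, $Bx=iLx$ and $\alpha_n\equiv1/2$. The characteristic polynomial of (1.2) is $(\zeta-\frac12)(\zeta-1+2is)$. Thus $x_n=(1-2is)^n$ is an unbounded orbit for every $\lambda>0$.

The exact bound is obtained by letting $A$ depend on the parameters. Rotations are used in a similar way in [4].

**Theorem 3.1.** *In each of the following cases, there are monotone linear operators $A,B$ on $\mathbb R^2$, with $\|B\|\le L$, that have the stated property.*

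*a. If $\alpha>-2/3$ and $9s^2+3\alpha>1$, then (1.2) has an unbounded orbit for every sequence $\alpha_n\to\alpha$.*

*b. If $-1/6\le\alpha<1/3$ and $9s^2+3\alpha=1$, then (1.2) has a nonconvergent orbit for every sequence $(\alpha_n)$ that is eventually equal to $\alpha$.*

*c. If $\alpha<-1/4$ and $s>\frac23(1+\alpha)$, then (1.2) with $\alpha_n\equiv\alpha$ has an unbounded orbit.*

*Proof.* Let $\lambda B$ be multiplication by $b\in\mathbb C$, with $\operatorname{Re}b\ge0$ and $|b|\le s$. For $x_n=\zeta^n$ we have $p_n=p\zeta^n$ and $a_n=a\zeta^n$, where
$$p=\zeta+b(1-\zeta^{-1}),\qquad a=1+\alpha(1-\zeta^{-1})-b-p.$$
Suppose that $p\ne0$ and $\operatorname{Re}(a\bar p)\ge0$, and let $\lambda A$ be multiplication by $a/p$. Then $A$ is monotone, and by (2.1), $(\zeta^n)$ is an orbit for constant inertia $\alpha$. If $\operatorname{Re}(a\bar p)>0$ at a point of the unit circle, then by continuity the construction also works for some $\zeta$ with $|\zeta|>1$.

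For (c), take $\zeta=-1$ and a real $b\in(0,s]$ with $\frac23(1+\alpha)<b<\frac12$. Then $ap=(2b-1)(2+2\alpha-3b)>0$, which proves (c).

For (a) and (b), take
$$b=ir,\qquad0<r\le s,\qquad R=\sqrt{\alpha^2+4r^2},\qquad\zeta=\frac{\alpha-2ir}R.$$
Then $|\zeta|=1$ and $\zeta\neq1$. In (2.2), $E_n$ is constant and $\langle y_n,x_n\rangle=0$. Hence
$$-2\operatorname{Re}(a\bar p)=|\zeta-1|^2(1-\alpha+3r^2-2R)=\tfrac34|\zeta-1|^2\big(R-\tfrac23+\alpha\big)\big(R-2-\alpha\big).$$

* In case (a), choose $r$ slightly larger than $\frac13\sqrt{\max\{1-3\alpha,0\}}$. Then $\frac23-\alpha<R<2+\alpha$, so $\operatorname{Re}(a\bar p)>0$. We obtain a problem with a characteristic root outside the closed unit disc.
* In case (b), choose $r=s$. Then $R=\frac23-\alpha$, so $\operatorname{Re}(a\bar p)=0$, while $|p|\ge1-2s>0$. We obtain the nonconvergent orbit $(\zeta^n)$.

For variable inertia, (1.2) reads $x_{n+1}=\phi_nx_n+\psi_nx_{n-1}$ with $\psi_n=ir-\alpha_n/(1+a/p)$. Since $r>0$ and $\operatorname{Re}\,(1+a/p)^{-1}>0$, no $\psi_n$ vanishes. The recurrence can thus be solved backwards from any time, and (b) follows.

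In case (a), $(\phi_n,\psi_n)$ converges to some $(\phi,\psi)$. The roots of $\zeta^2=\phi\zeta+\psi$ can be ordered so that $|\zeta_1|\ge|\zeta_2|$ and $|\zeta_1|>1$.

If $|\zeta_2|<|\zeta_1|$, then $\zeta_1$ is an attracting fixed point of $z\mapsto\phi+\psi/z$. A small closed disc around $\zeta_1$, contained in $\{|z|>1\}$, is then invariant under $z\mapsto\phi_n+\psi_n/z$ for all $n\ge n_0$. The orbit with $x_{n_0-1}=1$ and $x_{n_0}=\zeta_1$ grows geometrically.

If $|\zeta_2|=|\zeta_1|$, then $|\psi|>1$. The Casoratian of two independent orbits is multiplied by $-\psi_n$ at each step, so one of them is unbounded. □

**Remark 3.1.**

* For $\alpha>0$ we have $(1-3\alpha)(1+\alpha)^2<1$. So, for every $\alpha\in(0,1)$, the range (1.3) contains step sizes for which ISDR diverges under the hypotheses of [8]. In particular, inequality (2.9) of [8], from which boundedness is deduced there, cannot hold in general.
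* The bounds in (a) and (c) meet at $\alpha=(\sqrt{73}-11)/8$. No constant inertia therefore guarantees convergence beyond $\lambda L=(\sqrt{73}-3)/12\approx0.462$, and the range $\lambda<1/(2L)$ conjectured for SDR in [2, Remark 3] is not attained. The supremum of the guaranteed values of $\lambda L$, over all constant inertia, lies between $1/\sqrt6$ and $(\sqrt{73}-3)/12$.

### 3.2. Oscillating inertial parameters

The last result shows that condition (1.4) cannot be replaced by smallness of the inertia, nor by summability with larger exponents. The mechanism is parametric resonance.

**Theorem 3.2.** *Let $0<s\le1/3$.*

*a. For every $a\in(0,1/6]$, there are skew linear operators $A,B$ on $\mathbb R^4$ with $\|B\|=L$, and a periodic sequence $\alpha_n\in\{0,a\}$, for which (1.2) has an unbounded orbit.*

*b. There are bounded skew linear operators $A,B$ on a separable Hilbert space with $\|B\|=L$, and a sequence $\alpha_n\in[0,1/6]$ with*
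$$\sum_n\alpha_n^p<\infty\ \text{ for all }p>2,\qquad\sum_n|\alpha_{n+1}-\alpha_n|^p<\infty\ \text{ for all }p>1,$$
*for which (1.2) has an unbounded orbit.*

*Proof.* On $\mathbb C^2$, define the skew operators $G(u_1,u_2)=(isu_1,0)$ and $S(u_1,u_2)=(-u_2,u_1)$. For $0<\epsilon\le1/12$, set $\lambda B=G$ and $\lambda A=\epsilon S-G$. Let $x_{-1}=x_0$ and $\alpha_n\in[0,1/6]$. All constants in the $O$-terms below depend only on $s$.

The iteration is equivalent to
$$(Id+\lambda A)(d_{n+1}+Gd_n)=\alpha_nd_n-\epsilon Sx_n.\tag{3.1}$$
Hence $\|d_{n+1}\|\le\frac12\|d_n\|+\epsilon\|x_n\|$, and induction gives
$$\|d_n\|\le4\epsilon\|x_n\|,\qquad\|d_{n+1}\|\le3\epsilon\|x_n\|.\tag{3.2}$$

Consider a stretch of steps with $\alpha_n=a\in[0,1/6]$, and let $\Lambda_a=\operatorname{diag}(1+s^2-a,\,1-a)$. Equation (3.1) becomes
$$\Lambda_ad_n+(Id-G)(d_{n+1}-d_n)=-\epsilon Sp_n.$$
So $\hat x_n=x_{n-1}+\Lambda_a^{-1}(Id-G)d_n$ satisfies $\hat x_{n+1}-\hat x_n=-\epsilon\Lambda_a^{-1}Sp_n$. By (3.2), both $\hat x_n$ and $p_n$ equal $x_n+O(\epsilon)\|x_n\|$. Thus
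$$\hat x_{n+1}=\exp(-\epsilon\Lambda_a^{-1}S)\hat x_n+O(\epsilon^2)\|x_n\|.$$
Let $t_a=\frac\pi2\sqrt{\det\Lambda_a}$, and let the stretch have $j=\lceil t_a/\epsilon\rceil$ steps. By (3.2), $\|x_n\|$ changes by a bounded factor during these steps. Summing the errors gives
$$x_{n+j}=\exp(-t_a\Lambda_a^{-1}S)x_n+O(\epsilon)\|x_n\|.$$
This exponential is the map $(u_1,u_2)\mapsto(u_2/k_a,-k_au_1)$, where $k_a^2=(1+s^2-a)/(1-a)$.

Call a *cycle* one such stretch with inertia $a>0$, followed by one with inertia $0$. A cycle sends the current iterate $u$ to
$$-\operatorname{diag}(k_a/k_0,\ k_0/k_a)\,u+O(\epsilon)\|u\|,$$
and
$$\frac{k_a}{k_0}=\Big(1+\frac{as^2}{(1-a)(1+s^2)}\Big)^{1/2}\ge1+\frac{as^2}3.$$
Take $\epsilon=\vartheta a$, where $\vartheta\in(0,1/2]$ depends only on $s$ and is so small that the error is at most $as^2|u_1|/6$ on the cone $\{|u_2|\le|u_1|\}$. Each cycle then preserves this cone and multiplies $|u_1|$ by at least $1+as^2/6$. Repeating the cycle from $x_0=(1,0)$ proves (a).

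For (b), take the Hilbert direct sum of such problems, with parameters $\epsilon_k=\vartheta a_k$ for $k\ge1$. Start block $k$ at $2^{-k}(1,0)$. We define the numbers $a_k$ and the common sequence $(\alpha_n)$ in consecutive stages.

If stage $k$ begins at time $n_k$, choose $a_k\in(0,2^{-k}/6]$ so small that $(1+3\epsilon_k)^{n_k}\le5/4$. By (3.2), block $k$ lies in the cone at time $n_k$, with $|u_1|\ge2^{-k-1}$. Let stage $k$ consist of $(2k+1)\lceil6/(a_ks^2)\rceil$ cycles for block $k$. At its end that block has $|u_1|\ge2^k$, so $(x_n)$ is unbounded.

Stage $k$ has $O(k/a_k^2)$ steps with $\alpha_n=a_k$, and $O(k/a_k)$ jumps of size $a_k$. The two series in (b) are therefore bounded by constant multiples of $\sum_kka_k^{p-2}$ and $\sum_kka_k^{p-1}$, respectively. These converge for the stated values of $p$. □
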